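# The Price of Exact Parity in One-Round Federated Nearest Neighbor Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fly Bloom Filter has been used to build FlyNNFL, a federated nearest neighbor classifier that trains in one round and, without its privacy mechanism, has *exact parity*: for every random seed, it returns the classifier that centralized training would return. We show that these two properties limit the noise that any scheme with short messages can tolerate. Two parties each hold $n/2$ uniformly random binary vectors with random labels, and the test point is a training point with each bit flipped at a fixed rate in $(0,1/2)$. We prove that every one-round protocol with exact parity and a constant advantage over guessing sends $\Omega(n\log n)$ bits. This is tight when the dimension is at least a large enough multiple of $\log n$. In dimension $n^{\Omega(1)}$, $O(n)$ expected bits suffice if (i) parity is required only in distribution, or (ii) the parties may interact.

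## 1 Introduction

The olfactory circuit of the fruit-fly has suggested a locality sensitive hash, FlyHash (Dasgupta et al. 2017), and a memory for the hashed inputs, the Fly Bloom Filter or FBF (Dasgupta et al. 2018). Ram and Sinha (2022) keep one FBF per class to obtain the classifier FlyNN, and merge the filters of several parties to obtain FlyNNFL.

Their scheme has three attractive features. Training takes one round. The non-private federated model equals the centralized model with the same seed, however the data are split (their Theorem 4). Finally, filters of $O(n)$ bits suffice for their guarantee of agreement with nearest neighbor classification at constant failure probability (their Theorem 3). That guarantee assumes a permutation invariant test distribution and a test point very close to its neighbors.

A nearest neighbor classifier needs no such closeness. On random high dimensional data, it recovers the label of a training point even when 49% of the bits have been flipped. Could a better hash, filter or inference rule tolerate a constant noise rate and keep all three features?

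We show that none can, and that the obstacle is the combination of one round with exact parity. Our contributions, for the random data model of §2, are these:

- We prove that a one-round protocol with exact parity and constant advantage needs $\Omega(n\log n)$ bits at any fixed noise rate. The bound holds in every dimension and places no restriction on the form of the message or the classifier.
- We match this bound, including its dependence on the noise, when the noise rate is bounded away from zero and the dimension is large enough.
- We show that such a protocol with $O(n)$ bits tolerates a noise rate of at most $O(\sqrt{\log\log n/\log n})$. A rate of order $1/\log n$ is attainable.
- In dimension $n^{\Omega(1)}$ and at any fixed noise rate, we give protocols with $O(n)$ expected bits that relax either the parity or the number of rounds.

We present the lower bound in §2 and the protocols in §3. Earlier work is discussed in §4 and open questions in §5.

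## 2 The Cost of Exact Parity

We write $[n]=\{1,\dots,n\}$. For a vector $x$, $x[i]$ is its $i$th coordinate and $x[-i]$ is the rest. For $x\in\{\pm1\}^d$, the distribution $\mathcal N_\alpha(x)$ flips each coordinate independently with probability $(1-\alpha)/2$. The noise operator is $T_\alpha g(x)=\mathbb E_{z\sim\mathcal N_\alpha(x)}g(z)$. Information is measured in nats.

### 2.1 The Task and the Protocols

**Definition 1 (Noisy recall).** Let $n=2N$ and $\alpha\in(0,1)$. The training set $S=((x_j,y_j))_{j\in[n]}$ consists of independent uniform samples from $\{\pm1\}^d\times\{\pm1\}$. The test point is $z\sim\mathcal N_\alpha(x_{j^*})$ for a uniform $j^*\in[n]$, and its correct label is $y_{j^*}$.

**Definition 2 (Protocols).** Party $V_1$ holds the first $N$ examples and party $V_2$ holds the others. All their randomness comes from a shared seed $R$, independent of the data. After communicating, $V_2$ outputs a classifier $f_{S,R}:\{\pm1\}^d\to\{\pm1\}$.

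- The *accuracy* is $\Pr[f_{S,R}(z)=y_{j^*}]$.
- The *cost* is the expected number of bits sent, using prefix-free codes.
- The protocol is *one-round* if the only communication is a message $M$ from $V_1$ to $V_2$.
- It has *exact parity* if, for every $R$, permuting the $n$ examples leaves $f_{S,R}$ unchanged.

Exact parity says that the output is that of some centralized algorithm run on the pooled multiset. The designer may choose any centralized algorithm.

### 2.2 Analysis of One-Round Protocols

The proofs for this section are in Appendix A.

**Theorem 1 (Lower bound).** For every $a\in(0,1)$ there are $c_a,C_a>0$ such that the following holds for all $d$, even $n$ and $\alpha\in(0,1)$ with $(1-\alpha)\ln n\ge C_a$. Every one-round protocol with exact parity and accuracy at least $(1+a)/2$ has cost at least
$$
c_a\,\frac{(1-\alpha)^2}{\alpha^2\,\ln\frac{e}{1-\alpha}}\;n\ln n .
$$

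**Remark 1 (FlyNNFL).** Non-private FlyNNFL is a one-round protocol with exact parity. It remains one if we replace its data-independent hash, its decay rate or its inference rule, or compress its filters losslessly. By Theorem 1, any such variant with constant advantage and cost $O(n)$ requires $1-\alpha=O(\sqrt{\log\log n/\log n})$.

**Remark 2 (Many parties).** Suppose an even number of parties with equal shares each send one message to an aggregator, whose output has exact parity. Treat half of them as $V_1$, and the others together with the aggregator as $V_2$. Theorem 1 then bounds the total communication.

To see where the logarithm comes from, let $\phi_t$ be the information that $M$ carries about one training point when only $t$ of the examples of $V_1$ are unknown. The chain rule gives $\sum_t\phi_t\le H(M)$. The values $\phi_t\approx N/t$ would therefore give $N\ln N$.

Suppose instead that $\phi_t$ is much smaller at some $t$. Under exact parity, the other $t-1$ unknown examples can be exchanged with any of about $N/t$ independent blocks held by $V_2$. Averaging over these exchanges lets us replace the training point by a substitute that carries little information about it, yet looks almost the same to the classifier after a little noise. By hypercontractivity, the low degree part of the classifier cannot recall the label from such a substitute. We apply this argument to each range of degrees with its own range of $t$, and add the results.

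## 3 Protocols That Meet or Avoid the Bound

The proofs for this section are in Appendix B.

**Theorem 2 (Tightness).** Fix $\delta\in(0,1/2)$, and suppose $d\ge s=\lceil 8\alpha^{-2}\ln(n/\delta)\rceil$. There is a one-round protocol with exact parity, accuracy at least $1-\delta$ and cost $N(s+1)$. Consequently, for fixed $\alpha_0<1$, all large $n$, all $\alpha\le\alpha_0$ and $d\ge s$, the least cost of such a protocol is $\Theta(\alpha^{-2}n\log n)$.

**Remark 3 (Agreement with the nearest neighbor).** The proof also shows that the Hamming nearest neighbor classifier has accuracy at least $11/12$ when $d\ge 8\alpha^{-2}\ln(12n)$. In these dimensions, Theorem 1 applies with $a=1/6$ to every one-round protocol with exact parity that agrees with this classifier with probability at least $2/3$.

The next result shows that the noise, the exact parity and the single round are each needed for the lower bound.

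**Theorem 3 (Linear cost).** Fix $\delta\in(0,1/2)$. Accuracy $1-\delta$ is attainable in each of the following ways.

(a) Let $s=\lceil\log_2(2n/\delta)\rceil$. If $d\ge s$ and $1-\alpha\le\delta/s$, there is a one-round protocol with exact parity and cost at most $4n/\delta$.

For (b) and (c), also fix $\alpha\in(0,1)$ and an integer $r\ge1$. Suppose $d\ge Cn^{1/r}$, where $C=C(\alpha,\delta,r)$ is large enough.

(b) There is a one-round protocol of cost $O(n)$ in which, for every $S$, permuting the examples leaves the *distribution* of $f_{S,R}$ over $R$ unchanged.

(c) There is an interactive protocol of cost $O(n)$ with exact parity. Given the seed, its classifier can be stored in $O(n)$ expected bits.

**Remark 4.** For every $S$, the classifiers that we construct for (b) and (c) have the same distribution. Thus one round and $O(n)$ bits suffice to sample an accurate centralized classifier. Reproducing one seed by seed in one round takes $\Omega(n\log n)$ bits.

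## 4 Related work

Further work on fly-inspired representations treats statistical rates (Sinha 2024; Sinha and Tosh 2026) and learned projections (Asghari et al. 2026). We know of no earlier superlinear communication lower bound for the problem in §2.

Indyk and Wagner (2018) prove an $\Omega(n\log n)$ space bound for reporting approximate nearest neighbors on worst-case data with failure probability below $n^{-2}$. Goswami et al. (2017) bound the size of distance sensitive filters without false negatives. Brown et al. (2021) and Feldman, Kornowski and Lyu (2025) use cluster models close to ours to show that accurate classifiers must memorize their data. All these results bound the final model. In our problem the final model can have $O(n)$ bits, by Theorem 3(c).

Brown, Bun and Smith (2022) show, for other tasks, that streaming training can need much more memory than the final model. They build on Braverman, Garg and Woodruff (2020), who obtain a logarithmic streaming bound for the majority of coin flips by adding information over time scales. Our sum over $t$ follows that idea. Their argument concerns a specified statistic, whereas ours must cover every accurate classifier. Order independence for each seed appears in the distributed model of Feldman et al. (2006). It is stronger than the usual requirement on mergeable summaries (Agarwal et al. 2013), which need only preserve size and accuracy.

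Our proof adapts three further ideas. Averaging conditional means over independent blocks is the mechanism of the Fisher information inequality (Stam 1959; Blachman 1965). The sequential coupling is in the style of Marton (1986). The low degree estimate is the hypercontractive argument of Kahn, Kalai and Linial (1988). The protocols of §3 combine standard tools: bit sampling (Indyk and Motwani 1998), polynomial associative memories (see Krotov and Hopfield 2016), and dithered rounding (Schuchman 1964).

## 5 Limitations & Future Work

Our bounds do not match as $\alpha\to1$. The largest noise rate compatible with one round, exact parity and $O(n)$ bits lies between the orders $1/\log n$ and $\sqrt{\log\log n/\log n}$. We conjecture that the first is correct.

We treat binary data with random noise, so our results do not directly bound the $\ell_\infty$ radius in the agreement theorem of Ram and Sinha. They also do not cover differentially private FlyNNFL, which gives up exact parity. The cost of exact parity with a fixed number of messages greater than one remains open.

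## Appendix A: Analysis of the lower bound

### A.1 Preliminaries & notations

Norms, inner products and densities on $\{\pm1\}^d$ refer to the uniform measure. The operator $T_\theta$ multiplies the degree $\ell$ part of a function by $\theta^\ell$. Besides Pinsker's inequality, we use three standard facts.

**(F1) Hypercontractivity** (O'Donnell 2014, Chapter 9). For $\sigma\in(0,1]$, $\|T_{\sqrt\sigma}\,g\|_2\le\|g\|_{1+\sigma}$. If $p$ has degree at most $\ell$, then $\|p\|_4\le3^{\ell/2}\|p\|_2$.

**(F2) Strong data processing** (Ahlswede and Gács 1976; Polyanskiy and Wu 2024, Chapter 33). If $x$ is uniform, $X\sim\mathcal N_\theta(x)$, and $M$ is independent of $X$ given $x$, then $I(X;M)\le\theta^2I(x;M)$.

**(F3) Change of measure.** For laws $\mathbb P,\mathbb P_0$, an event $B$ and $\theta>0$,
$$\theta\,\mathbb P(B)\le \mathrm{KL}(\mathbb P\|\mathbb P_0)+e^\theta\,\mathbb P_0(B).$$
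This follows from the Donsker–Varadhan inequality applied to $\theta\mathbf 1_B$.

In A.2–A.4 the seed is fixed, and we work with slightly more general data.

- The *records* $\omega_1,\dots,\omega_n$ are i.i.d. on a finite set. Record $\omega_j$ contains a uniform pair $(X_j,y_j)\in\{\pm1\}^d\times\{\pm1\}$, and possibly other information.
- The classifier $f$ is a symmetric function of the records.
- The classifier is determined by $M=M(\omega_1,\dots,\omega_N)$ and $\omega_{N+1},\dots,\omega_n$.

Fix $\eta\in(0,1/4]$ and let $\lambda=1-\eta$. For $t\in[N]$, define
$$
P_t=(\omega_{t+1},\dots,\omega_N),\qquad Q_t=(y_t,P_t),
$$
$$
\phi_t=I(X_t;M\mid Q_t),\qquad D_t=\frac{2\ln(2/\eta)}{\eta}\cdot\frac{t\phi_t}{N}.
$$
A random variable is *generated from* $U$ if it is a function of $U$ and fresh independent randomness.

### A.2 A substitute for one training point

**Lemma 4.** For each $t\in[N]$, there are points $Y$ generated from $(\omega_t,P_t)$ and $Z$ generated from $(f,Q_t,Y)$ such that:

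(i) $Y$ is uniform given $Q_t$, and $I(Y;\omega_t\mid P_t)\le\phi_t/\eta$.

(ii) $(f,Q_t,Z)$ has the same law as $(f,Q_t,Z^*)$, where $Z^*\sim\mathcal N_{\lambda^2}(X_t)$.

(iii) $\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid f,Q_t,Y)\,\big\|\,\mathcal N_\lambda(Y)\big)\le D_t$.

*Proof.* Write $X,P,Q$ for $X_t,P_t,Q_t$, and put $W=(f,Q)$.

Let $q=\lceil N/t\rceil$ and $C_1=(\omega_1,\dots,\omega_{t-1})$. Let $C_2,\dots,C_q$ be disjoint blocks of $t-1$ records held by $V_2$. Set $M_b=M(C_b,\omega_t,P)$, so that $M_1=M$. Let $O_b$ list the records outside $(C_b,\omega_t,P)$. Exchanging $C_1$ and $C_b$ does not change $f$. Hence
$$
f\text{ is a function of }(M_b,O_b)\quad\text{for every }b\in[q].\tag{1}
$$

*Step 1: Construction of $Y$.* Start from $Y^0=X$ and update the coordinates in order. At step $i$, write $U=Y^{i-1}$ and define
$$
\mu_{i,b}=\mathbb E\big[U[i]\;\big|\;U[-i],Q,M_b\big],\qquad
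\bar\mu_i=\mathbb E[\mu_{i,1}\mid U,\omega_t,P].
$$
Obtain $Y^i$ by replacing $U[i]$ with a fresh sign of mean $\lambda\bar\mu_i$. Put $Y=Y^d$.

We claim inductively that each $Y^i$ is generated from $(\omega_t,P)$ and is uniform given $Q$. Suppose this holds for $U$. Then the blocks are independent of $(U,\omega_t,P)$. So $\bar\mu_i$ is a function of $(U[-i],\omega_t,P)$, and
$$
\mu_{i,1},\dots,\mu_{i,q}\text{ are i.i.d. with mean }\bar\mu_i\text{ given }(U,\omega_t,P).\tag{2}
$$
Also, $\mathbb E[\bar\mu_i\mid U[-i],Q]=\mathbb E[U[i]\mid U[-i],Q]=0$. This proves the claim for $Y^i$.

*Step 2: Information lost in an update.* Let
$$\psi(u)=\tfrac{1+u}{2}\ln(1+u)+\tfrac{1-u}{2}\ln(1-u)$$
be the divergence of a sign of mean $u$ from a uniform sign. It satisfies $\psi\ge0$, $\psi(0)=0$ and $\psi''\ge1$. The chain rule and convexity give
$$
\begin{aligned}
I(Y^{i-1};M\mid Q)&=I(U[-i];M\mid Q)+\mathbb E\,\psi(\mu_{i,1}),\\
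I(Y^{i};M\mid Q)&\le I(U[-i];M\mid Q)+\lambda\,\mathbb E\,\psi(\bar\mu_i).
\end{aligned}
$$
Since $\psi''\ge1$, the information drops by at least
$$\tfrac12\mathbb E(\mu_{i,1}-\bar\mu_i)^2+\eta\,\mathbb E\,\psi(\bar\mu_i).$$
It starts at $\phi_t$ and stays nonnegative. Therefore
$$
\sum_i\mathbb E(\mu_{i,1}-\bar\mu_i)^2\le2\phi_t,\qquad
\sum_i\mathbb E\,\psi(\bar\mu_i)\le\phi_t/\eta.\tag{3}
$$
Given $(\omega_t,P)$ and $Y[1],\dots,Y[i-1]$, the sign $Y[i]$ has mean $\lambda\bar\mu_i$. As $Y$ is uniform given $P$,
$$I(Y;\omega_t\mid P)=\sum_i\mathbb E\,\psi(\lambda\bar\mu_i)\le\phi_t/\eta .$$
This proves (i).

*Step 3: An update as seen by the classifier.* Again with $U=Y^{i-1}$, define two functions of $(W,U[-i])$:
$$
u_i=\mathbb E\big[U[i]\;\big|\;W,U[-i]\big],\qquad
e_i=\mathbb E\big[\bar\mu_i-U[i]\;\big|\;W,U[-i]\big].
$$
Given $(W,U[-i])$, the update changes the mean of coordinate $i$ from $u_i$ to $\lambda(u_i+e_i)$. Note that $|u_i+e_i|\le1$.

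The list $O_b$ is independent of $(U,Q,M_b)$, so $\mathbb E[U[i]\mid U[-i],Q,M_b,O_b]=\mu_{i,b}$. By (1) and the tower property,
$$\mathbb E\big[U[i]-\mu_{i,b}\;\big|\;W,U[-i]\big]=0\quad\text{for every }b.$$
Averaging over $b$ gives
$$
e_i=\mathbb E\Big[\bar\mu_i-\frac1q\sum_{b}\mu_{i,b}\;\Big|\;W,U[-i]\Big].
$$
Jensen's inequality, (2) and (3) now yield
$$
\sum_i\mathbb E\,e_i^2\le\frac{2\phi_t}{q}\le\frac{2t\phi_t}{N}.\tag{4}
$$

*Step 4: Construction of $Z$.* We run a second process, generated from $(W,X)$, that starts at $\tilde Y^0=X$. At step $i$, evaluate $u=u_i$ and $e=e_i$ at $(W,\tilde Y^{i-1}[-i])$. Replace coordinate $i$ by a sign $\tilde Y[i]$, and draw another sign $Z[i]$, as follows.

- If $|e|\le\eta$, draw $\tilde Y[i]$ with mean $\lambda(X[i]+e)$. Then draw $Z[i]$ with mean $\lambda(\tilde Y[i]-\lambda e)$. Both means have absolute value at most $(1-\eta)(1+\eta)<1$.
- If $|e|>\eta$, pass $X[i]$ through a channel that turns a sign of mean $u$ into a sign of mean $u+e$, changing it with overall probability $|e|/2$. Call the result $X'[i]$, and draw $\tilde Y[i]$ with mean $\lambda X'[i]$. Draw $Z[i]$ with mean $\lambda\tilde Y[i]$ if $X'[i]=X[i]$, and with mean $\lambda^2X[i]$ otherwise.

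For $e>0$, the channel changes $-1$ to $+1$ with probability $e/(1-u)$. The case $e<0$ is symmetric.

By induction, $(W,\tilde Y^i)$ has the law of $(W,Y^i)$. Indeed, given $(W,\tilde Y^{i-1}[-i])$, the old coordinate $X[i]$ has mean $u$, so the new coordinate has mean $\lambda(u+e)$ in both cases.

In both cases, $Z[i]$ has mean $\lambda^2X[i]$ given $(W,X)$ and all earlier steps. Hence $Z\sim\mathcal N_{\lambda^2}(X)$ given $(W,X)$.

Now condition on $W$, $X$, $\tilde Y=\tilde Y^d$ and all the signs $X'[i]$. The $Z[i]$ are then independent, because no later step uses them. We bound the divergence of $Z[i]$ from a sign of mean $\lambda\tilde Y[i]$.

- In the first case, it is at most the $\chi^2$ divergence, which is $\lambda^4e^2/(1-\lambda^2)\le e^2/\eta$.
- In the second case, it is zero unless $X'[i]\ne X[i]$, and then it is at most $\ln(2/\eta)$. Given $(W,\tilde Y^{i-1}[-i])$, this event has probability $|e|/2\le e^2/\eta$.

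By convexity of the divergence and (4),
$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid W,\tilde Y)\,\big\|\,\mathcal N_\lambda(\tilde Y)\big)
\le\frac{\ln(2/\eta)}{\eta}\sum_i\mathbb E\,e_i^2\le D_t .
$$
Finally, generate $Z$ from $(W,Y)$ using the conditional law of $Z$ given $(W,\tilde Y)$. Since $(W,Y)$ and $(W,\tilde Y)$ have the same law, (ii) and (iii) follow. ∎

### A.3 Low degree polynomials at the substitute

**Lemma 5.** Let $k$ be an integer with $1\le k\le(\ln N)/26$. Let $Y$ be generated from $(\omega_t,P_t)$ and uniform given $Q_t$, with $I(Y;\omega_t\mid P_t)\le kN^{1/(12k)}$. There is an event $G$, determined by $(\omega_t,P_t,Y)$, with
$$\Pr(G^c)\le2N^{-1/(24k)}$$
and the following property. If $p$ is a polynomial determined by $f$, always of degree at most $2k$ and with $\|p\|_2\le v$, then
$$
\text{(a)}\quad\mathbb E\big[\mathbf 1_G\,T_\lambda(p^2)(Y)\big]\le2v^2,\qquad
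\text{(b)}\quad\big|\mathbb E[\mathbf 1_G\,y_t\,p(Y)]\big|\le v\big(\Pr(G^c)^{1/2}+N^{-1/8}\big).
$$

*Proof.* Let $\nu_\omega$ be the density of $Y$ given $\omega_t=\omega$ and $P_t$. We suppress $P_t$ in the notation. Put
$$L=kN^{1/(8k)},\qquad G=\{\nu_{\omega_t}(Y)\le e^L\},\qquad \nu'_\omega=\nu_\omega\mathbf 1\{\nu_\omega\le e^L\}.$$
Since $u\ln u\ge-1$, the positive part of $\ln\nu_{\omega_t}(Y)$ has mean at most $I(Y;\omega_t\mid P_t)+1$. Markov's inequality gives the bound on $\Pr(G^c)$.

Let $\Pi$ be the projection onto degrees at most $4k$. Apply (F1) with $\sigma=k/L$. As $\|\nu'_\omega\|_1\le1$ and $\nu'_\omega\le e^L$,
$$
\|\Pi\nu'_\omega\|_2^2\le\sigma^{-4k}\|\nu'_\omega\|_{1+\sigma}^2\le\sigma^{-4k}e^{2L\sigma}=e^{2k}N^{1/2}.\tag{5}
$$

Let $g$ be determined by $f$, with degree at most $4k$. Take either $s_j=1$ for all $j$ or $s_j=y_j$ for all $j$. Given $P_t$, symmetry shows that $(f,\omega_t)$ and $(f,\omega_j)$ have the same law for every $j>N$. Therefore
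$$
\mathbb E[\mathbf 1_G\,s_t\,g(Y)]=\mathbb E\langle g,s_t\nu'_{\omega_t}\rangle
=\mathbb E\Big\langle g,\frac1N\sum_{j>N}s_j\Pi\nu'_{\omega_j}\Big\rangle .
$$
Given $P_t$, the summands are i.i.d. with mean $\Pi\bar\nu$, where $\bar\nu=\mathbb E[s_t\nu'_{\omega_t}\mid P_t]$. By (5) and Cauchy–Schwarz,
$$
\big|\mathbb E[\mathbf 1_G\,s_t\,g(Y)]-\mathbb E\langle g,\bar\nu\rangle\big|
\le e^kN^{-1/4}\big(\mathbb E\|g\|_2^2\big)^{1/2}.\tag{6}
$$
The bound on $k$ implies $(9e)^k\le N^{1/8}$. The uniformity of $Y$ means that $\mathbb E[\nu_{\omega_t}\mid y_t,P_t]$ is the constant function $1$.

For (a), take $s_j=1$ and $g=T_\lambda(p^2)\ge0$. Then $0\le\bar\nu\le1$, so $\langle g,\bar\nu\rangle\le v^2$. By (F1), $\|g\|_2\le\|p\|_4^2\le9^kv^2$. Now apply (6).

For (b), take $s_j=y_j$ and $g=p$. Since $\mathbb E[y_t\nu_{\omega_t}\mid P_t]=0$, we have pointwise
$$|\bar\nu|\le\mathbb E[\nu_{\omega_t}-\nu'_{\omega_t}\mid P_t]\le1.$$
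Thus $\mathbb E\|\bar\nu\|_2^2\le\mathbb E\|\bar\nu\|_1\le\Pr(G^c)$. Cauchy–Schwarz and (6) finish the proof. ∎

### A.4 Summing over the scales

**Lemma 6.** For every $a\in(0,1)$ there is a constant $A$ with the following property. If $\eta\ln N\ge2A^2$ and $\mathbb E[y_1T_{\lambda^3}f(X_1)]\ge a$, then
$$
\Phi:=\sum_{t=1}^N\phi_t\;\ge\;A^{-3}\,\frac{\eta^2}{\ln(2/\eta)}\,N\ln N .
$$

*Proof.* Take $A\ge48$ and suppose the conclusion fails. We show that $a=O(A^{-1/2})$, which is false for large $A$. All constants hidden by $O(\cdot)$ in this proof are absolute.

*Step 1: Splitting by degree.* Let $\mathcal K$ be the set of powers of two in $[A/\eta,(\ln N)/A]$. It is nonempty because $\eta\ln N\ge2A^2$. Put $k_0=\min\mathcal K\le2A/\eta$ and $K=2\max\mathcal K\ge(\ln N)/A$. Write
$$
h:=T_\lambda f=h_{\mathrm{low}}+\sum_{k\in\mathcal K}h_k+h_K .
$$
Here $h_{\mathrm{low}}$ contains the degrees at most $k_0$, $h_k$ contains the degrees in $(k,2k]$, and $h_K$ contains all degrees above $K$. We have $|h|\le1$ and $\|h_{\mathrm{low}}\|_2\le1$. For $k\in\mathcal K\cup\{K\}$, we have $\|h_k\|_2\le e^{-\eta k}$.

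For $Z\sim\mathcal N_{\lambda^2}(X_t)$, define
$$B_k=\{|h_k(Z)|>e^{-\eta k/2}\},\qquad B=\bigcup_{k\in\mathcal K\cup\{K\}}B_k .$$
By symmetry, the law of $(f,y_t,Z)$ does not depend on $t$. We may therefore use a different $t$ to bound each $\Pr(B_k)$. Also, $\mathbb E[y_th(Z)]\ge a$. Outside $B$,
$$
|h(Z)-h_{\mathrm{low}}(Z)|\le\sum_{k\in\mathcal K\cup\{K\}}\frac{2}{\eta k}\le\frac4A.\tag{7}
$$

*Step 2: Choosing a scale for each degree.* For $k\in\mathcal K$, let $I_k$ be the set of integers in
$$\big(N^{1-1/(12k)},\;N^{1-1/(24k)}\big].$$
These sets are disjoint. Since $(\ln N)/(24k)\ge2$,
$$
\sum_{t\in I_k}\frac1t\ge\frac{\ln N}{24k}-\ln2\ge\frac{\ln N}{48k}.
$$
So some $t_k\in I_k$ satisfies
$$t_k\phi_{t_k}\le\frac{48k}{\ln N}\sum_{t\in I_k}\phi_t.$$
The assumed upper bound on $\Phi$ then gives
$$
\sum_{k\in\mathcal K}\frac{D_{t_k}}{\eta k}\le96A^{-3},\qquad
\frac{\phi_{t_k}}{\eta}\le48A^{-3}k\,\frac{N}{t_k}\le kN^{1/(12k)}.\tag{8}
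$$

*Step 3: The middle degrees.* Fix $k\in\mathcal K$ and apply Lemma 4 at $t=t_k$. Let $\mathbb P$ be the resulting law of the records, $Y$ and $Z$. Let $\mathbb P_0$ be the law in which $Z$ is instead drawn from $\mathcal N_\lambda(Y)$. Then $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le D_{t_k}$. Under $\mathbb P$, the triple $(f,y_t,Z)$ has the law described in Step 1.

By (8), Lemma 5 applies to $Y$ and supplies an event $G$. Part (a) of that lemma and Markov's inequality give $\mathbb P_0(B_k\cap G)\le2e^{-\eta k}$. Using (F3) with $\theta=\eta k$,
$$
\Pr(B_k)\le2N^{-1/(24k)}+\frac{D_{t_k}+2}{\eta k}.
$$
Since $N^{-1/(24k)}\le24k/\ln N$, these bounds sum over $\mathcal K$ to $O(1/A)$, by (8).

*Step 4: The high degrees.* Choose $t$ with $\phi_t\le\Phi/N$, and let $Z\sim\mathcal N_{\lambda^2}(X_t)$. By data processing and independence,
$$I(Z;f)\le I(X_t;M,Q_t,\omega_{N+1},\dots,\omega_n)=\phi_t.$$
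If $Z$ were uniform and independent of $f$, the event $B_K$ would have probability at most $e^{-\eta K}$. So (F3) gives
$$\Pr(B_K)\le\frac{\Phi/N+1}{\eta K}=O(1/A).$$
Together with Step 3, this shows that $\Pr(B)=O(1/A)$.

*Step 5: The low degrees.* Use $t$, $\mathbb P$, $\mathbb P_0$ and $G$ from Step 3 with $k=k_0$. Write $\mathbb E_0$ for expectation under $\mathbb P_0$. By (8),
$$D_t\le96A^{-3}\eta k_0\le192A^{-2}.$$
By Pinsker's inequality, the two laws are within $O(1/A)$ in total variation. Hence $\mathbb P_0(B\cup G^c)=O(1/A)$. Using $|h|\le1$, then (7), then Cauchy–Schwarz,
$$
\begin{aligned}
a&\le\mathbb E_0\big[y_t\,h(Z)\mathbf 1_{G\setminus B}\big]+O(1/A)\\
&\le\mathbb E_0\big[y_t\,h_{\mathrm{low}}(Z)\mathbf 1_{G\setminus B}\big]+O(1/A)\\
&\le\mathbb E\big[\mathbf 1_G\,y_t\,T_\lambda h_{\mathrm{low}}(Y)\big]
+\Big(\mathbb E\big[\mathbf 1_G\,T_\lambda(h_{\mathrm{low}}^2)(Y)\big]\,\mathbb P_0(B)\Big)^{1/2}+O(1/A).
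\end{aligned}
$$
By Lemma 5, the first two terms sum to at most
$$\Pr(G^c)^{1/2}+N^{-1/8}+\sqrt{2\,\mathbb P_0(B)}=O(A^{-1/2}).$$
Thus $a=O(A^{-1/2})$, as claimed. ∎

### A.5 Proof of Theorem 1

Let $\beta=\max\{\alpha,1/2\}$, $\lambda=\beta^{1/3}$ and $\eta=1-\lambda$. Then $(1-\alpha)/6\le\eta\le1/4$.

Attach to each example a point $X_j\sim\mathcal N_{\alpha/\beta}(x_j)$, which the protocol ignores, and put $\omega_j=(x_j,y_j,X_j)$. The test point can be drawn from $\mathcal N_\beta(X_{j^*})$. For each seed we are in the setting of A.1, and the accuracy equals
$$\tfrac12\big(1+\mathbb E[y_1T_{\lambda^3}f(X_1)]\big).$$
The expectation here is at most $1$, and its average over seeds is at least $a$. It is therefore at least $a/2$ for a set of seeds of probability at least $a/2$.

Fix such a seed. Let $A$ be the constant of Lemma 6 for $a/2$, and choose $C_a$ large enough that $\eta\ln N\ge2A^2$. By (F2), applied given $Q_t$, and the chain rule,
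$$
\sum_t\phi_t\le\frac{\alpha^2}{\beta^2}\sum_tI(x_t;M\mid Q_t)\le4\alpha^2\sum_tI(\omega_t;M\mid P_t)=4\alpha^2H(M).
$$
Lemma 6 now gives
$$H(M)\ge\frac{\eta^2\,N\ln N}{4A^3\alpha^2\ln(2/\eta)}.$$
A prefix-free message has expected length at least $H(M)/\ln2$ bits. Averaging over seeds and using $\eta\ge(1-\alpha)/6$ proves the theorem. ∎

## Appendix B: Analyses of the protocols

### B.1 Proof of Theorem 2

Party $V_1$ sends the label and the first $s$ coordinates of each example. The classifier returns the label of the nearest pooled example on these coordinates, with ties resolved in favor of $+1$. This rule has exact parity.

Consider inner products on these coordinates. By Hoeffding's inequality, the inner product of $z$ and $x_{j^*}$ is at most $\alpha s/2$ with probability at most $e^{-\alpha^2s/8}\le\delta/n$. Each other inner product is at least $\alpha s/2$ with probability at most $\delta/n$. A union bound gives the accuracy.

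The same calculation with all $d$ coordinates proves Remark 3. The matching lower bound is Theorem 1 with $a=1-2\delta$. ∎

### B.2 Proof of Theorem 3

**Part (a).** Use a filter with one bit for each pattern of the first $s$ coordinates. Mark the patterns of the positive examples, merge the two filters by OR, and predict $+1$ exactly on marked patterns. This has exact parity and costs $2^s\le4n/\delta$ bits.

An error requires a flip among the first $s$ coordinates, or another example with the same pattern as $x_{j^*}$. These events have probability at most $s(1-\alpha)/2\le\delta/2$ and $n2^{-s}\le\delta/2$.

**The classifier for (b) and (c).** Let $g=\lceil C'n^{1/r}\rceil$, and divide the first $rg$ coordinates into $r$ groups of size $g$. Let $\chi_1,\dots,\chi_m$ be the $m=g^r=O(n)$ monomials that take one coordinate from each group. Define the integers
$$w_u=\sum_{j}y_j\chi_u(x_j)=w_u^{(1)}+w_u^{(2)},$$
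where $w_u^{(1)}$ and $w_u^{(2)}$ are the contributions of the two parties.

Let $\Delta$ be the power of two in $[\sqrt n,2\sqrt n)$. The seed consists of independent uniform $R_u\in\{0,\dots,\Delta-1\}$. For an integer $v$, put
$$
\mathrm{rd}_u(v)=\Delta\Big\lfloor\frac{v+R_u}{\Delta}\Big\rfloor-R_u+\frac{\Delta-1}{2}.
$$
The error $\mathrm{rd}_u(v)-v$ equals $(\Delta-1)/2-((v+R_u)\bmod\Delta)$. It has mean zero and magnitude at most $\sqrt n$, and its law does not depend on $v$.

Both protocols output the sign of $\sum_u\hat w_u\chi_u(z)$, with ties resolved in favor of $+1$, where
$$
\hat w_u=\mathrm{rd}_u(w_u^{(1)})+w_u^{(2)}\ \text{ in (b)},\qquad
\hat w_u=\mathrm{rd}_u(w_u)\ \text{ in (c)}.
$$
For fixed $S$, the two vectors $\hat w$ have the same law, which depends only on $w$. This proves the parity claim in (b) and Remark 4. In (c), $\hat w$ is a function of $w$ and the seed, so parity is exact.

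*Accuracy.* The kernel $\kappa(x,z)=\sum_u\chi_u(x)\chi_u(z)$ is the product of the inner products over the $r$ groups. By Hoeffding's inequality, $\kappa(x_{j^*},z)\ge(\alpha/2)^rm$ except with probability $re^{-\alpha^2g/8}$.

The score equals $y_{j^*}\kappa(x_{j^*},z)$ plus the terms from the other examples and from rounding. These terms are uncorrelated with mean zero, and their total variance is at most $2nm$. By Chebyshev's inequality, the error probability is at most
$$
re^{-\alpha^2g/8}+\frac{2n}{m}\Big(\frac2\alpha\Big)^{2r}.
$$
This is at most $\delta$ when $C'=C'(\alpha,\delta,r)$ is large enough.

*Cost.* In (b), $V_1$ sends the integers $\lfloor(w_u^{(1)}+R_u)/\Delta\rfloor$ in signed unary. Since $\mathbb E|w_u^{(1)}|\le\sqrt n\le\Delta$, each takes $O(1)$ expected bits.

In (c), $V_1$ sends the same integers. To compute $\mathrm{rd}_u(w_u)$, party $V_2$ then needs only the carry, that is, whether
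$$
(w_u^{(1)}+R_u)\bmod\Delta\;>\;\Delta-1-(w_u^{(2)}\bmod\Delta).
$$
The parties exchange the binary digits of the two sides, most significant first, until a digit differs or the digits run out. The left side is uniform given $S$, so they compare at most two digits in expectation. The total cost is $O(m)=O(n)$.

Finally, the integers $\lfloor(w_u+R_u)/\Delta\rfloor$ determine the classifier in (c), and they too take $O(n)$ expected bits. ∎
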